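# NECESSARY AND SUFFICIENT TOLERANCES FOR THE PROX-DUAL REGULARIZATION ALGORITHM FOR GENERALIZED FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prox-dual algorithm of El Haffari and Roubi solves a convex generalized fractional program on a compact set through regularized dual subproblems. The $k$-th subproblem is solved within a tolerance $\eta_k$, subject to an ascent test. Convergence is known under Slater's condition when $\sum\sqrt{\eta_k}<\infty$. For a fixed regularization parameter, we determine all tolerance sequences that guarantee convergence. Every run converges to a dual solution, on every problem that has one, if and only if $\sqrt{\eta_k}$ is summable along some set of indices of positive lower density. The other tolerances may be infinite. We also find the exact conditions for problems with dual growth of order $q\ge2$ and for linear problems. For linear problems, finite nonincreasing tolerances guarantee convergence if and only if $\sum\sqrt{\eta_k/k}<\infty$. Under Slater's condition, convergence of the dual values to the optimal value is guaranteed if and only if $\liminf\eta_k=0$.

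*Mathematics Subject Classification.* 90C32, 90C25, 49M29.

*Key words and phrases.* Generalized fractional programs, Lagrangian duality, inexact proximal point algorithm, lower density.

## 1. Introduction

We consider the generalized fractional program

$$(P)\qquad \lambda_*=\min_{x\in X}\ \max_{1\le i\le m}\frac{f_i(x)}{g_i(x)},\qquad X=\{x\in S\mid h(x)\le0\},$$

under the convexity and compactness assumptions of Section 2.

The Dinkelbach-type method of [6] reduces $(P)$ to a sequence of parametric problems, which were prox-regularized in [11], [16]. Barros et al. [3] applied the parametric approach to a dual problem $(Q)$. El Haffari and Roubi [9] regularized this dual method and allowed an error $\eta_k$ in the value of the $k$-th subproblem. Their main result ([9], Theorem 4.6) states that, under Slater's condition and $\sum\sqrt{\eta_k}<\infty$, the dual values converge to $\lambda_*$ and the dual iterates converge to a solution of $(Q)$. A related dual method is studied in [10], and bundle methods in [5], [19].

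This summability requirement corresponds to Rockafellar's criterion for the proximal point algorithm [15]. It can be avoided by relative error tests combined with a projection step [18], an auxiliary sequence [8], or the Kurdyka–Łojasiewicz property [1]. Nonsummable errors are treated in [13] by Tikhonov regularization, which gives approximate solutions.

Here we leave the iteration of [9] unchanged and determine exactly which sequences $\{\eta_k\}\subset[0,+\infty]$ guarantee its convergence. Each condition in the table is sufficient for every run on every problem of the class. If it fails, some problem of the class has a run that violates the conclusion.

| What converges | Class of problems | Exact condition | Case $\eta_k=(k+1)^{-a}$ |
|---|---|---|---|
| values, to $\lambda_*$ | Slater's condition holds | $\liminf\eta_k=0$ | $a>0$ |
| iterates, to a solution | linear | $(T_2)$ of Section 3 | $a>1$ |
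| iterates, to a solution | dual growth of order $q\ge2$ | $(T_q)$ of Section 3 | $a>2-2/q$ |
| iterates, to a solution | $(Q)$ has a solution | $\sum_{k\in A}\sqrt{\eta_k}<\infty$ for some $A$ of positive lower density | $a>2$ |

The last line is the main result (Theorems 4.4 and 5.2). It contains the theorem of [9], removes Slater's condition, and adds finite length of the iterates and the rate $o(1/k)$ for the values. It also shows that, on the whole class, the condition of [9] cannot be weakened among finite nonincreasing sequences. To our knowledge these characterizations are new.

Mixing accurate steps with arbitrary ascent steps is the classical idea of spacer steps [4], which yields stationary cluster points. Convergence of the whole sequence is harder, because long stretches of inaccurate steps destroy the quasi-Fejér property used in [9]. We group the steps into geometrically growing blocks and compare consecutive blocks. The comparison uses an auxiliary estimate for nested convex sets (Lemma 4.2). Its use of support functions comes from the theory of self-contracted curves [14], [7], and a planar estimate of the same kind appears in [2].

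## 2. Preliminaries

Throughout, $S\subset\mathbb R^n$ is compact and convex, $X\neq\emptyset$, the functions $f_i,g_i$ are continuous on $S$, and $h:\mathbb R^n\to\mathbb R^r$ has convex components. As in [3], [9], one of the following holds.

**(C1)** Each $f_i$ is convex on $S$ and nonnegative on $X$, and each $g_i$ is positive and concave on $S$.

**(C2)** Each $f_i$ is convex on $S$, and each $g_i$ is positive and affine on $S$.

Slater's condition is assumed only where stated.

**(C3)** Some $\bar x\in\operatorname{ri}S$ satisfies $h(\bar x)\le0$, with $h_j(\bar x)<0$ for every nonaffine $h_j$.

Let $\Sigma$ be the unit simplex of $\mathbb R^m$ and $\Gamma=\Sigma\times\mathbb R^r_+$. For $\gamma=(y,z)\in\Gamma$ put

$$d(\gamma)=\min_{x\in S}\frac{y^\top f(x)+z^\top h(x)}{y^\top g(x)},\qquad G(\lambda,\gamma)=\min_{x\in S}\{y^\top(f(x)-\lambda g(x))+z^\top h(x)\}.$$

Both functions are continuous, and $G(\lambda,\cdot)$ is concave. The dual problem is

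$$(Q)\qquad\sup_{\gamma\in\Gamma}d(\gamma).$$

Its solution set $\Gamma^*$ is nonempty under (C3) ([3], Proposition 1). Let $\delta>0$ and $\Delta$ be the smallest and largest values of the $g_i$ on $S$, and let $\Gamma(\lambda)=\{\gamma\in\Gamma\mid d(\gamma)\ge\lambda\}$.

**Proposition 1.**

1. *The number $G(\lambda,\gamma)$ lies between $\delta(d(\gamma)-\lambda)$ and $\Delta(d(\gamma)-\lambda)$. In particular, $\Gamma(\lambda)=\{\gamma\in\Gamma\mid G(\lambda,\gamma)\ge0\}$ is closed and convex.*
2. *$\sup_\Gamma d=\lambda_*$.*

*Proof.* 1. The function minimized in $G$ is the product of $y^\top g(x)\in[\delta,\Delta]$ and a function of $x$ whose minimum is $d(\gamma)-\lambda$.

2. For $\lambda=\lambda_*$, that function is convex in $x$, since $\lambda_*\ge0$ under (C1). It is affine in $\gamma$, and $S$ is compact. Sion's minimax theorem [17] gives

$$\sup_{\gamma\in\Gamma}G(\lambda_*,\gamma)=\min_{x\in X}\max_i\{f_i(x)-\lambda_*g_i(x)\}=0.$$

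Now apply part 1. ∎

For $q\ge2$ we consider the following growth assumption. For $q=2$ it is assumption $(H)$ of [9].

$(H_q)$ $\ \Gamma^*\ne\emptyset$, and there are $\kappa,\rho>0$ such that $-G(\lambda_*,\gamma)\ge\kappa\operatorname{dist}(\gamma,\Gamma^*)^q$ for all $\gamma\in\Gamma$ with $\operatorname{dist}(\gamma,\Gamma^*)\le\rho$.

We will use Hoffman's bound [12]: the distance from $v$ to a nonempty polyhedron $\{u\mid Bu\le b\}$ is at most a constant times $\|(Bv-b)_+\|$.

We call $(P)$ *linear* if $f,g,h$ are affine and $S$ is a polytope. Then $G(\lambda_*,\cdot)$ is a minimum of finitely many affine functions, so $\Gamma^*\neq\emptyset$, and Hoffman's bound gives $(H_q)$ for every $q\ge2$ (compare [9], Proposition 5).

## 3. The regularized dual problem and its tolerances

**Algorithm 3.1** ([9]). Fix $\alpha>0$ and tolerances $\eta_k\in[0,+\infty]$.

1. Choose $\gamma_0\in\Gamma$ and let $k=0$.
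2. Put $d_k=d(\gamma_k)$ and $H_k=\max_{\gamma\in\Gamma}\{G(d_k,\gamma)-\alpha\|\gamma-\gamma_k\|^2\}$. Find $\gamma_{k+1}\in\Gamma$ such that
$$G(d_k,\gamma_{k+1})-\alpha\|\gamma_{k+1}-\gamma_k\|^2\ge\max\{0,H_k-\eta_k\}.\tag{1}$$
3. Increase $k$ by one and return to Step 2.

Since $G(d_k,\gamma_k)=0$, we have $H_k\ge0$. Hence the exact maximizer always satisfies (1), and choosing it is called an *exact step*. If $\eta_k\ge H_k$, then (1) is only an ascent test. A *run* is any sequence $\gamma_k=(y_k,z_k)$ satisfying (1). We write

$$s_k=\|\gamma_{k+1}-\gamma_k\|,\qquad e_k=\lambda_*-d_k\ge0.$$

A set $A\subset\mathbb N$ has *positive lower density* if $\liminf_N|A\cap[0,N)|/N>0$. For $2\le q<\infty$ put $\mu=1-2/q\in[0,1)$. Our conditions on the tolerances are the following.

$(T_0)$ $\ \liminf_k\eta_k=0$.

$(T_q)$ For every $\theta\in(0,1)$ there are integers $0=N_0<N_1<\cdots$ with $\sum_i\sqrt{\theta^iN_i}<\infty$ such that each interval $[N_{i-1},N_i)$ contains at least $\theta^{-\mu i}$ indices $k$ with $\eta_k\le\theta^{(1+\mu)i}$.

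$(T_\infty)$ $\ \sum_{k\in A}\sqrt{\eta_k}<\infty$ for some $A\subset\mathbb N$ of positive lower density.

**Remark 1.** Under (C1), the algorithm of [9] starts with $d_0=0$ instead of $d(\gamma_0)$. From index 1 onward it produces a run in our sense. All three conditions are preserved when $\eta_0$ is deleted (in $(T_q)$, replace $N_i$ by $N_{i+1}-1$). So the convergence theorems below also cover this initialization.

**Proposition 2.** *Let $\{\eta_k\}$ be finite and nonincreasing. Then*

$$(T_\infty)\iff\sum_k\sqrt{\eta_k}<\infty,\qquad (T_q)\iff\sum_{k\ge1}k^{-1/2}\,\eta_k^{\,q/(4(q-1))}<\infty.$$

*Proof.* If $A$ has positive lower density, there is an integer $b$ such that its $i$-th element is at most $bi$ for all $i\ge1$. So $(T_\infty)$ gives $\sum_i\sqrt{\eta_{bi}}<\infty$, and monotonicity gives $\sum_k\sqrt{\eta_k}<\infty$. The converse is clear.

Fix $\theta$. Let $M_i$ be the number of indices $k$ with $\eta_k>\theta^{(1+\mu)i}$, and let $c_i=\lceil\theta^{-\mu i}\rceil$. The counting requirement in $(T_q)$ forces $N_i\ge M_i$. When all $M_i$ are finite, it is met by $N_i=M_i+c_1+\dots+c_i$. Since $\mu<1$, we have $\sum_i\sqrt{\theta^i(c_1+\dots+c_i)}<\infty$. So $(T_q)$ holds for this $\theta$ exactly when $\sum_i\sqrt{\theta^iM_i}<\infty$.

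Now $\sqrt{M_i}$ is comparable to $\sum_{k<M_i}(k+1)^{-1/2}$. After exchanging the sums, the coefficient of $(k+1)^{-1/2}$ is the sum of $\theta^{i/2}$ over all $i\ge1$ with $\theta^{(1+\mu)i}<\eta_k$. This is comparable to $\min\{1,\eta_k\}^{1/(2+2\mu)}$, and $2+2\mu=4(q-1)/q$. ∎

**Lemma 3.1.** *Along any run, $\{d_k\}$ is nondecreasing, and*

$$H_k\le\eta_k+\Delta(d_{k+1}-d_k),\tag{2}$$

$$\sum_{k=M}^{N-1}s_k\le\sqrt{N\Delta(d_N-d_M)/\alpha}\qquad(0\le M<N).\tag{3}$$

*If $\lambda\ge d_k$ and $\Gamma(\lambda)\ne\emptyset$, then*

$$\delta(\lambda-d_k)\le H_k+2\sqrt{\alpha H_k}\,\operatorname{dist}(\gamma_k,\Gamma(\lambda)).\tag{4}$$

*Proof.* By (1), $G(d_k,\gamma_{k+1})\ge0$. Proposition 1 gives $d_{k+1}\ge d_k$ and $G(d_k,\gamma_{k+1})\le\Delta(d_{k+1}-d_k)$. This yields (2) and $\alpha s_k^2\le\Delta(d_{k+1}-d_k)$. The Cauchy–Schwarz inequality then gives (3).

Let $\gamma$ be the projection of $\gamma_k$ on $\Gamma(\lambda)$, and let $D=\|\gamma-\gamma_k\|$. Then $G(d_k,\gamma)\ge\delta(\lambda-d_k)$. Testing $H_k$ at $\gamma_k+t(\gamma-\gamma_k)$ and using concavity, we obtain

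$$\delta(\lambda-d_k)\le H_k/t+\alpha tD^2\qquad(0<t\le1).$$

If $H_k=0$, let $t\to0$. Otherwise take $t=\sqrt{H_k}/(\sqrt{H_k}+\sqrt\alpha D)$. ∎

## 4. Convergence and rate of convergence of Algorithm 3.1

We begin with two lemmas that do not involve the algorithm.

**Lemma 4.1.** *Let $\lambda\in\mathbb R$, $\hat\gamma\in\Gamma$ and $\hat\Gamma=\Gamma(d(\hat\gamma))$. For every $\varepsilon>0$ there is $C$ such that*

$$\operatorname{dist}(\gamma,\hat\Gamma)\le\varepsilon\|\gamma-\hat\gamma\|+C\qquad\text{for all }\gamma\in\Gamma(\lambda).$$

*Under (C3) this also holds with $\varepsilon=0$.*

*Proof.* There is $C_0$ such that every $(y,z)\in\Gamma(\lambda)$ satisfies

$$z^\top h(x)\ge-C_0\qquad\text{for all }x\in S.\tag{5}$$

Also, if $v\ge0$ and $v^\top h\ge0$ on $S$, then $\hat\gamma+(0,v)\in\hat\Gamma$.

Suppose the first assertion fails. Then there are $\gamma^i\in\Gamma(\lambda)$ with $t_i=\|\gamma^i-\hat\gamma\|\to\infty$ and $\operatorname{dist}(\gamma^i,\hat\Gamma)>\varepsilon t_i$. Along a subsequence, $(\gamma^i-\hat\gamma)/t_i\to(0,v)$ with $v\ge0$. By (5), $v^\top h\ge0$ on $S$. Hence $\hat\gamma+t_i(0,v)\in\hat\Gamma$, and $\operatorname{dist}(\gamma^i,\hat\Gamma)=o(t_i)$, a contradiction.

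Now assume (C3), and let $J=\{j\mid h_j(\bar x)=0\}$. All bounds below are uniform over $(y,z)\in\Gamma(\lambda)$. Inequality (5) at $\bar x$ bounds $z_j$ for $j\notin J$. So the affine function $\sum_{j\in J}z_jh_j$ is bounded below on $S$. It vanishes at $\bar x\in\operatorname{ri}S$, so its gradient along $\operatorname{aff}S$ is bounded. This gradient is linear in $(z_j)_{j\in J}$.

By Hoffman's bound, $z$ is therefore within a bounded distance of some $v\ge0$, supported on $J$, for which that gradient is zero. Then $v^\top h=0$ on $S$. So $\hat\gamma+(0,v)\in\hat\Gamma$, and this point is within a bounded distance of $(y,z)$. ∎

**Lemma 4.2.** *For every dimension $\nu$ and every $\varepsilon>0$ there is $C(\nu,\varepsilon)$ with the following property. Let $K_0\supset\dots\supset K_N$ be nonempty compact convex subsets of $\mathbb R^\nu$, and let $x_i\in K_i$ for $0\le i<N$. Put*

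$$L=\operatorname{diam}K_0+\sum_{i=1}^{N-1}\|x_i-x_{i-1}\|,\qquad\omega=\max_{x\in K_0}\operatorname{dist}(x,K_N).$$

*Then*

$$\sum_{i=0}^{N-1}\operatorname{dist}(x_i,K_{i+1})\le\varepsilon L+C(\nu,\varepsilon)\,\omega.$$

*Proof.* Put $x_N=x_{N-1}$ and $U=[-1,1]^\nu$, and let $\sigma_i$ be the support function of $K_i$. For a nonempty compact set $F\subset U$ define

$$\Phi_i^F(x)=\max_{u\in F}\{u^\top x-\sigma_i(u)\},\qquad V(F)=\sum_{i=0}^{N-1}\big(\Phi^F_{i+1}(x_i)-\Phi^F_i(x_i)\big).$$

Every term of $V(F)$ is nonnegative. Since $\Phi^U_i$ is the $\ell_1$-distance to $K_i$, the sum to be estimated is at most $V(U)$.

A *$j$-slice* is a subset of $U$ obtained by fixing $\nu-j$ coordinates. We prove by induction on $j$ that, for every $\varepsilon>0$, all $j$-slices satisfy

$$V(F)\le\varepsilon L+C_j(\varepsilon)\,\omega,$$

with $C_j(\varepsilon)$ depending only on $\nu,j,\varepsilon$. The case $j=\nu$ is the lemma. For $j=0$ we have $V(\{u\})=\sigma_0(u)-\sigma_N(u)\le\sqrt\nu\,\omega$.

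Let $F$ be a $j$-slice with $j\ge1$, and let $p=\lceil4\sqrt\nu/\varepsilon\rceil$. Fix one free coordinate at a time at each of the values $-1+2t/p$, $t=0,\dots,p$. This gives $M=j(p+1)$ slices $F_1,\dots,F_M$ of dimension $j-1$. They cut $F$ into cubes of diameter at most $\varepsilon/2$, whose relative boundaries lie in $W=\bigcup_lF_l$. Put $\psi_i=\Phi_i^F-\Phi_i^W\ge0$.

Fix $i$ and $x$, and consider the concave function $\chi(u)=u^\top x-\sigma_i(u)$. Let $u$ maximize $\chi$ on $F$, and let $v'$ maximize it on $W$. The segment $[u,v']$ contains a point $v\in W$ lying in a common cube with $u$. By concavity $\chi(v)\ge\chi(v')$, so $v$ is also a maximizer on $W$. Thus

$$u\in\partial\Phi_i^F(x),\qquad v\in\partial\Phi_i^W(x),\qquad\|u-v\|\le\varepsilon/2.$$

Along any line, these two finite convex functions are locally Lipschitz and differentiable almost everywhere. It follows that $\psi_i$ is $(\varepsilon/2)$-Lipschitz.

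For $i=N$ and $x=x_N$, the function $\chi(u)=\min_{a\in K_N}u^\top(x_N-a)$ is Lipschitz with constant $\operatorname{diam}K_0$. Hence $\psi_N(x_N)\le(\varepsilon/2)\operatorname{diam}K_0$. Therefore

$$V(F)-V(W)=\psi_N(x_N)-\psi_0(x_0)+\sum_{i=0}^{N-1}\big(\psi_{i+1}(x_i)-\psi_{i+1}(x_{i+1})\big)\le\frac\varepsilon2L.$$

Finally, $\Phi^W_i=\max_l\Phi_i^{F_l}$ and all increments in $i$ are nonnegative, so $V(W)\le\sum_lV(F_l)$. The induction hypothesis with $\varepsilon/(2M)$ completes the proof. ∎

**Proposition 3.** *Assume $(T_\infty)$. Consider a run for which some $\hat\gamma\in\Gamma$ satisfies $d(\hat\gamma)\ge d_k$ for all $k$. Then $\sum_ks_k<\infty$ and $\lim_ld_l-d_k=o(1/k)$.*

*Proof.* Let $A$ be given by $(T_\infty)$. Choose an integer $b\ge2$ such that $|A\cap[0,N)|\ge2N/b$ for large $N$. Then, for large $j$, the block $I_j=[b^j,b^{j+1})$ contains at least $b^j$ elements of $A$. Put

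$$\lambda_j=d_{b^j},\qquad w_j=\sqrt{b^j(\lambda_{j+1}-\lambda_j)},\qquad\xi_j=\sum_{k\in A\cap I_j}\sqrt{\eta_k}.$$

Then $\sum_j\xi_j<\infty$, and (3) gives

$$\sum_{k\in I_j}s_k\le\sqrt{b\Delta/\alpha}\;w_j.\tag{6}$$

For large $j$, let $k_j$ minimize $H_k$ over $A\cap I_j$, and put $v_j=b^j\sqrt{H_{k_j}}$. By (2) and the Cauchy–Schwarz inequality,

$$v_j\le\sum_{k\in A\cap I_j}\sqrt{H_k}\le\xi_j+\sqrt{b\Delta}\;w_j.\tag{7}$$

We next compare consecutive blocks. Let $D_j=\operatorname{dist}(\gamma_{k_j},\Gamma(\lambda_{j+2}))$. Apply (4) with $k=k_j$ and $\lambda=\lambda_{j+2}$. Since $d_{k_j}\le\lambda_{j+1}$, we get

$$w_{j+1}^2\le\frac b\delta\Big(b^{-j}v_j^2+2\sqrt\alpha\,v_jD_j\Big).$$

Let $\tau=\delta/(8b^2\Delta)$. Fix $j_1$ so that, for $j\ge j_1$, (7) holds and $b^{-j}\le\tau$. Using $2\sqrt\alpha\,v_jD_j\le\tau v_j^2+\alpha D_j^2/\tau$, we obtain

$$w_{j+1}^2\le\frac{v_j^2}{4b\Delta}+\frac{\alpha b}{\delta\tau}D_j^2.$$

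With (7) this gives, for a constant $C_1$,

$$w_{j+1}\le\tfrac12w_j+C_1(\xi_j+D_j)\qquad(j\ge j_1).\tag{8}$$

For $J>j_1$ put $R_J=\|\gamma_0-\hat\gamma\|+\sum_{k<b^{J+1}}s_k$. Summing (8) and using (6), we find constants $C_2,C_3$, independent of $J$, such that

$$R_J\le C_2+C_3\sum_{j=j_1}^JD_j.\tag{9}$$

We now bound the last sum in terms of $R_J$. Let $B$ be the closed ball with center $\hat\gamma$ and radius $R_J$, and let $K_j=\Gamma(\lambda_j)\cap B$. These sets are nested, compact and convex, and they contain $\hat\gamma$. For $j_1\le j\le J$ we have

$$\gamma_{k_j}\in K_j,\qquad D_j\le\operatorname{dist}(\gamma_{k_j},K_{j+2}).$$

Apply Lemma 4.2 separately to the even and to the odd indices $j$. In both cases $L\le3R_J$. The projection on $\hat\Gamma=\Gamma(d(\hat\gamma))$ is nonexpansive and fixes $\hat\gamma$, so it maps $B$ into every $K_j$. Lemma 4.1 with $\lambda=d_0$ therefore gives $\omega\le\varepsilon'R_J+C'(\varepsilon')$ for every $\varepsilon'>0$. Hence

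$$\sum_{j=j_1}^JD_j\le6\varepsilon R_J+2C(m+r,\varepsilon)\big(\varepsilon'R_J+C'(\varepsilon')\big).\tag{10}$$

Choose $\varepsilon$, and then $\varepsilon'$, so that $C_3\big(6\varepsilon+2C(m+r,\varepsilon)\varepsilon'\big)\le1/2$. By (9) and (10), $R_J$ is bounded independently of $J$. Thus $\sum s_k<\infty$.

Now (10) gives $\sum D_j<\infty$, and (8) gives $w_j\to0$. So $\lambda_{j+1}-\lambda_j=o(b^{-j})$. Summing over $j$ and using the monotonicity of $\{d_k\}$ gives the rate. ∎

**Theorem 4.3.** *Assume (C3) and $(T_0)$. Then $d_k\to\lambda_*$ along every run.*

*Proof.* Suppose $\lim d_k<\lambda_*$. By Proposition 1, some $\hat\gamma\in\Gamma$ has $d(\hat\gamma)>\lim d_k$. By Lemma 4.1, $\operatorname{dist}(\gamma_k,\Gamma(d(\hat\gamma)))$ is bounded. Then (4) with $\lambda=d(\hat\gamma)$ gives $\inf_kH_k>0$. But (2) and $(T_0)$ give $\liminf H_k=0$. ∎

We can now state the main convergence theorem. It does not assume (C3).

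**Theorem 4.4.** *Assume $(T_\infty)$. Along every run, $d_k\to\lambda_*$. Moreover:*

1. *If $(Q)$ has a solution, then $\sum_k\|\gamma_{k+1}-\gamma_k\|<\infty$, the sequence $\{(y_k,z_k)\}$ converges to a solution of $(Q)$, and $\lambda_*-d_k=o(1/k)$.*
2. *If $(Q)$ has no solution, then $\|z_k\|\to\infty$.*

*Proof.* Suppose $\lim d_k<\lambda_*$, and choose $\hat\gamma$ with $d(\hat\gamma)>\lim d_k$. Proposition 3 shows that $\{\gamma_k\}$ is bounded. Since $(T_\infty)$ implies $(T_0)$, inequalities (2) and (4) give the same contradiction as in Theorem 4.3.

Hence $d_k\to\lambda_*$. By continuity of $d$, every cluster point of $\{\gamma_k\}$ solves $(Q)$. This proves part 2. Part 1 follows from Proposition 3 with $\hat\gamma\in\Gamma^*$. ∎

**Theorem 4.5.** *Let $q\ge2$, and assume $(H_q)$ and $(T_q)$. Then every run satisfies $\sum_k\|\gamma_{k+1}-\gamma_k\|<\infty$ and converges to a solution of $(Q)$. In particular, this holds for linear problems under $(T_2)$.*

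*Proof.* Let $D=\operatorname{dist}(\gamma_k,\Gamma^*)$. Proposition 1 gives $-G(\lambda_*,\gamma_k)\le\Delta e_k$. If $D\le\rho$, then $\kappa D^q\le\Delta e_k$. If $D>\rho$, apply $(H_q)$ at the point at distance $\rho$ from $\Gamma^*$ on the segment joining $\gamma_k$ to its projection. Concavity then gives $\kappa\rho^{q-1}D\le\Delta e_k$. Since $e_k\le e_0$, in both cases $D\le C_0e_k^{1/q}$ with $C_0$ independent of $k$.

By (4) with $\lambda=\lambda_*$, either $H_k\ge\delta e_k/2$ or $4\sqrt{\alpha H_k}\,D\ge\delta e_k$. So there is $c>0$ with $H_k\ge ce_k^{1+\mu}$ for all $k$. By (2),

$$e_{k+1}\le e_k-\frac{ce_k^{1+\mu}-\eta_k}\Delta.\tag{11}$$

Choose $\theta\in(0,1)$ with $(1-\theta)/\theta\le c/(2\Delta)$, and take $\{N_i\}$ from $(T_q)$. Let $C=\max\{1,e_0,2/c\}$. We claim that $e_{N_i}\le C\theta^i$ for all $i$. This is true for $i=0$.

Suppose it holds for $i-1$ and fails for $i$. Then $e_k>C\theta^i$ throughout $[N_{i-1},N_i)$. By (11), each index of this interval with $\eta_k\le\theta^{(1+\mu)i}$ decreases $e_k$ by at least $cC\theta^{(1+\mu)i}/(2\Delta)$. There are at least $\theta^{-\mu i}$ such indices. The total decrease is thus at least

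$$cC\theta^i/(2\Delta)\ge C\theta^{i-1}(1-\theta),$$

which gives $e_{N_i}\le C\theta^i$, a contradiction.

So $e_k\to0$, and (3) yields

$$\sum_ks_k\le\sqrt{\frac{C\Delta}{\alpha\theta}}\ \sum_{i\ge1}\sqrt{\theta^iN_i}<\infty.$$

The limit of $\{\gamma_k\}$ solves $(Q)$ by continuity of $d$. ∎

**Remark 2.** Inequality (11) does not use $(T_q)$. Under $(H_2)$ and $\eta_k=o(e_k)$, it shows that $\{d_k\}$ converges linearly for every $\alpha>0$. Theorem 4.7 of [9] requires $\alpha$ to be small.

## 5. Necessity of the conditions

All problems in this section have $n=1$, $m=2$, $r=1$ and two identical ratios, and they satisfy (C2) and (C3). Thus $d$ and $G$ do not depend on $y$, and $\Sigma$ is a segment.

Suppose a run is allowed to move $y$ by up to $a_k$ at step $k$, where $\sum a_k=\infty$. Move $y$ as far as allowed towards one vertex of $\Sigma$, and change the target each time it is reached. Then $\{y_k\}$ visits both vertices infinitely often. We say that such a run *oscillates*.

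**Lemma 5.1.** *Let $\{p_k\}$ be positive and nonincreasing, let $T\subset\mathbb N$, and let $\tau_k\in(0,1/2]$ for $k\notin T$. Put $t_k=p_k/2$ for $k\in T$ and $t_k=\tau_k^2p_k$ for $k\notin T$. Assume that*

$$\alpha p_k^2\le\eta_k\ \ (k\notin T),\qquad\sum_kt_k<\infty,\qquad\sum_{k\notin T}\tau_kp_k=\infty.$$

*Put $z_k=\sum_{j\ge k}t_j$ and $\varphi_k=\alpha\sum_{j\ge k}p_jt_j$. Then there is a problem with $g_1=g_2=1$ and $\lambda_*=0$ that has an oscillating run with $d_k=-\varphi_k$. Its dual function satisfies*

$$d(y,z)\le-\varphi_k+\alpha p_k(z_k-z)\qquad\text{for all }k\text{ and all }(y,z)\in\Gamma.\tag{12}$$

*Proof.* Take $S=[0,\alpha p_0]$, $h(x)=-x$, $g_1=g_2=1$, and

$$f_1(x)=f_2(x)=\sup_j\{z_jx-\varphi_j\}.$$

This function is finite, convex and nondecreasing on $\mathbb R$, and it vanishes at $0$. So $\lambda_*=0$, and $d(y,z)=\min_{x\in S}\{f_1(x)-zx\}$.

At $x=\alpha p_k$, the $j$-th term of the supremum minus the $(j+1)$-th term equals $\alpha t_j(p_k-p_j)$. Hence the supremum is attained at $j=k$, which gives (12). Also $f_1(x)-z_kx\ge-\varphi_k$ for all $x$, so $d(y,z_k)=-\varphi_k$.

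Let $\gamma_k=(y_k,z_k)$. Since $G(\lambda,\gamma)=d(\gamma)-\lambda$, we have $G(d_k,\gamma_{k+1})=\alpha p_kt_k$, and (12) gives $H_k\le\alpha p_k^2/4$.

For $k\in T$, keep $y$ fixed. The left side of (1) is then $\alpha p_k^2/4$, so (1) holds.

For $k\notin T$ we have $H_k\le\eta_k$. If $y$ moves by at most $\tau_kp_k/2$, the left side of (1) is at least $\alpha\tau_k^2p_k^2(1-\tau_k^2-1/4)\ge0$. So (1) holds again, and the run can be made to oscillate. ∎

**Example 1** (a linear problem). Let $\vartheta\in(0,1)$ and $\Lambda=(1+\vartheta)/(1-\vartheta)$. Take

$$S=[-1,\Lambda],\qquad f_i(x)=-x,\qquad g_i(x)=\vartheta x+1+\vartheta,\qquad h(x)=x.$$

Evaluating at the endpoints of $S$ gives

$$G(\lambda,y,z)=\min\{\Lambda(z-1-\lambda),\,1-z-\lambda\},\qquad d(y,z)=-|z-1|,\qquad\lambda_*=0.$$

Let $z_k=1-w$ with $0<w\le w_0:=\frac12\min\{1,1/\alpha\}$. Then

$$G(d_k,y,z_k+t)=\min\{\Lambda t,\,2w-t\}.$$

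The kink is at $t=(1-\vartheta)w$, and it maximizes the regularized function because $2\alpha w\le1\le\Lambda$. This has two consequences.

(a) An exact step replaces $w$ by $\vartheta w$, and $H_k\le2w$.

(b) Suppose $\eta_k\ge2w$ and $0\le t\le(1-\vartheta)w$. Then (1) holds if $w$ is replaced by $w-t$ and $y$ moves by at most $\sqrt{t/(2\alpha)}$. Indeed, $\Lambda t-\alpha t^2-t/2\ge0$.

**Theorem 5.2.** *Let $\alpha>0$ and $\{\eta_k\}\subset[0,+\infty]$ be given.*

1. *If $(T_0)$ fails, some linear problem has an eventually constant run with $\lim d_k<\lambda_*$.*
2. *If $(T_\infty)$ fails, some problem has a run that does not converge.*
3. *If $(T_q)$ fails, some problem satisfying $(H_q)$ has a run that does not converge to a solution of $(Q)$. For $q=2$ the problem can be chosen linear.*

*All these problems satisfy (C2) and (C3).*

*Proof.* 1. In Example 1, start from $w_0$ and take exact steps until $2w\le\inf_{j\ge k}\eta_j$. This happens after finitely many steps. From then on, use (b) with $t=0$. The limit value is $-w<0$.

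2. Put $\beta_k=\min\{1,\sqrt{\eta_k/\alpha}\}$. Then $\sum_{k\in A}\beta_k=\infty$ for every $A$ of positive lower density. For $i,j\ge1$, let $\beta(i,j)$ be the $\lceil2^{j-i}\rceil$-th smallest of $\beta_0,\dots,\beta_{2^j-1}$. We claim that

$$\sum_j2^j\beta(i,j)=\infty\qquad\text{for every }i.$$

Suppose this fails for some $i$. For each $j$, collect $\lceil2^{j-i}\rceil$ indices below $2^j$ with the smallest values of $\beta_k$. The union $A$ of these sets has lower density at least $2^{-i-1}$, and $\sum_{k\in A}\beta_k\le\sum_j2^j\beta(i,j)<\infty$. This contradiction proves the claim.

We can therefore split $\{1,2,\dots\}$ into consecutive finite intervals $J_1,J_2,\dots$ and choose numbers $v_j$ with

$$0\le v_j\le\beta(i,j)\quad(j\in J_i),\qquad\sum_{j\in J_i}2^jv_j=1.$$

Put $p_k=\max\{v_j\mid2^j>k\}$, which exists because $v_j\le2^{-j}$. This sequence is positive and nonincreasing, and

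$$\sum_kp_k\ge\sum_j2^{j-1}v_j=\infty.$$

Let $T=\{k\mid\beta_k<p_k\}$. For $j\in J_i$, fewer than $2^{j-i}$ indices $k<2^j$ satisfy $\beta_k<v_j$. Hence

$$\sum_{k\in T}p_k\le\sum_i\sum_{j\in J_i}2^{j-i}v_j=1.$$

Thus $\sum_{k\notin T}p_k=\infty$, and $\alpha p_k^2\le\eta_k$ for $k\notin T$. Put

$$\tau_k=\Big(2+\sum_{l\le k,\ l\notin T}p_l\Big)^{-1}.$$

By the Abel–Dini theorem, $\sum_{k\notin T}\tau_kp_k=\infty$ and $\sum_{k\notin T}\tau_k^2p_k<\infty$. Lemma 5.1 now gives an oscillating run.

3. If $(T_0)$ fails, part 1 applies. Assume $(T_0)$, and let $(T_q)$ fail for some $\theta$. Put $c_i=\lceil\theta^{-\mu i}\rceil$ and $N_0=0$. Let $N_i$ be the least integer such that $[N_{i-1},N_i)$ contains $c_i$ indices with $\eta_k\le\theta^{(1+\mu)i}$. Let $T$ be the set of all indices selected in this way, and let $l_i$ be the number of other indices in the $i$-th interval.

By the choice of $\theta$, we have $\sum_i\sqrt{\theta^iN_i}=\infty$. Since $\sqrt{N_i}\le\sum_{j\le i}(\sqrt{c_j}+\sqrt{l_j})$ and $\sum_j\sqrt{\theta^jc_j}<\infty$, exchanging the sums gives

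$$\sum_i\sqrt{\theta^il_i}=\infty.\tag{13}$$

For $k$ in the $i$-th interval, put

$$p_k=\pi_i:=\alpha^{-1/2}\theta^{(1+\mu)i/2},\qquad\tau_k^2=\frac{c_i}{4(c_i+l_i)}.$$

Then $\alpha p_k^2\le\eta_k$ for $k\notin T$. The sum of the $t_k$ over this interval is at most $c_i\pi_i=O(\theta^{i/q})$, so $\sum t_k<\infty$.

If $l_i\ge c_i$, the indices of the interval outside $T$ contribute at least $\pi_i\sqrt{l_ic_i/8}\ge\sqrt{\theta^il_i/(8\alpha)}$ to $\sum\tau_kp_k$. The indices $i$ with $l_i<c_i$ contribute a finite amount to (13). Hence $\sum_{k\notin T}\tau_kp_k=\infty$, and Lemma 5.1 gives an oscillating run.

To check $(H_q)$, let $z\in[z_{k+1},z_k]$ with $k$ in the $i$-th interval. Then $z=O(\theta^{i/q})$, and (12) gives

$$-d(y,z)\ge\varphi_{k+1}\ge\varphi_{N_i}\ge\alpha c_{i+1}\pi_{i+1}^2/2\ge\theta^{i+1}/2.$$

So $-d(y,z)\ge\kappa z^q$ on $[0,z_0]$ for some $\kappa>0$. Also $d(y,0)=0$, and $d(y,z)<0$ for $z>z_0$ by (12). Thus $\Gamma^*=\Sigma\times\{0\}$, and $(H_q)$ holds.

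It remains to give a linear problem when $q=2$. In this case the $i$-th interval consists of $l_i$ indices with $\eta_k>\theta^i$, followed by one index of $T$. Use Example 1 with $\vartheta=\sqrt\theta$, starting from $w_0$, and put $u_i=w_0\vartheta^{2i}$. We keep the property that, at the start of the $i$-th interval, $w=w_0\vartheta^j$ for an integer $0\le j\le2i$. In that interval we proceed as follows.

- At the first $l_i$ indices, take exact steps as long as $w>u_i$. This uses at most $2i$ indices and leaves $l_i'\ge l_i-2i$ of them.
- If $l_i'\ge1$, then $w=u_i$. Take $l_i'$ steps of type (b) with $t=(1-\vartheta)u_i/l_i'$, ending at $\vartheta u_i$.
- At the last index, take an exact step.

The steps of type (b) are allowed because $2w\le2u_i\le\theta^i<\eta_k$ and $w-t\ge\vartheta u_i\ge\vartheta w$. The exponent $j$ at the end of the interval is at most $2i+2$, as required.

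In the $i$-th interval, $y$ may move by $\sqrt{l_i'(1-\vartheta)u_i/(2\alpha)}$ in total. These amounts have an infinite sum, by (13) and $\sum_i\sqrt{i\theta^i}<\infty$. So the run can be made to oscillate. ∎

Theorems 4.3, 4.4, 4.5 and 5.2, together with Proposition 2, prove all entries of the table in Section 1.

**Remark 3.** Suppose each $\eta_k$ is $0$ or $+\infty$, so that each step is either exact or an arbitrary step passing the ascent test. Convergence to a dual solution is guaranteed on all problems with a solvable dual exactly when the indices with $\eta_k=0$ have positive lower density. On linear problems it is guaranteed exactly when there are infinitely many such indices and the $i$-th one, $k_i$, satisfies $\log k_i=o(i)$. This follows from $(T_2)$ with the smallest possible choice $N_i=k_i+1$.

## REFERENCES

[1] H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Mathematical Programming*, 137 (2013), 91–129.

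[2] H. Balasundaram, K. K. Mahendran and R. Vaze, Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization, arXiv:2603.20671 (2026).

[3] A. I. Barros, J. B. G. Frenk, S. Schaible and S. Zhang, Using duality to solve generalized fractional programming problems, *Journal of Global Optimization*, 8 (1996), 139–170.

[4] D. P. Bertsekas, *Nonlinear Programming*, 2nd edition, Athena Scientific, Belmont, 1999.

[5] H. Boualam and A. Roubi, Dual algorithms based on the proximal bundle method for solving convex minimax fractional programs, *Journal of Industrial and Management Optimization*, 15 (2019), 1897–1920.

[6] J. P. Crouzeix, J. A. Ferland and S. Schaible, An algorithm for generalized fractional programs, *Journal of Optimization Theory and Applications*, 47 (1985), 35–49.

[7] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *Journal of Geometric Analysis*, 25 (2015), 1211–1239.

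[8] J. Eckstein and P. J. S. Silva, A practical relative error criterion for augmented Lagrangians, *Mathematical Programming*, 141 (2013), 319–348.

[9] M. El Haffari and A. Roubi, Prox-dual regularization algorithm for generalized fractional programs, *Journal of Industrial and Management Optimization*, 13 (2017), 1991–2013.

[10] M. El Haffari and A. Roubi, Convergence of a proximal algorithm for solving the dual of a generalized fractional program, *RAIRO Operations Research*, 51 (2017), 985–1004.

[11] M. Gugat, Prox-regularization methods for generalized fractional programming, *Journal of Optimization Theory and Applications*, 99 (1998), 691–722.

[12] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, 49 (1952), 263–265.

[13] B. K. Le, B. S. Mordukhovich and M. A. Théra, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536 (2026).

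[14] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geometriae Dedicata*, 38 (1991), 211–227.

[15] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM Journal on Control and Optimization*, 14 (1976), 877–898.

[16] A. Roubi, Convergence of prox-regularization methods for generalized fractional programming, *RAIRO Operations Research*, 36 (2002), 73–94.

[17] M. Sion, On general minimax theorems, *Pacific Journal of Mathematics*, 8 (1958), 171–176.

[18] M. V. Solodov and B. F. Svaiter, A hybrid projection-proximal point algorithm, *Journal of Convex Analysis*, 6 (1999), 59–70.

[19] J. J. Strodiot, J. P. Crouzeix, J. A. Ferland and V. H. Nguyen, An inexact proximal point method for solving generalized fractional programs, *Journal of Global Optimization*, 42 (2008), 121–138.
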